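# Low Effort, High Gain: Sharp Limits of Active Learning for Random Classes of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to excite a linear dynamical system in order to identify it among $N$ candidates that were drawn at random and are known to the learner. We show that knowing the candidates is of almost no use for designing the experiment. For every distribution of the candidates, every horizon and every adaptive policy, an experiment built for one class works nearly as well on an independent class that is smaller by a factor of order $d^2\log N$, where $d$ is the number of states and inputs. For Gaussian classes, both the probability of identification and the max–min oracle criterion reduce to a log-determinant objective. For closely spaced candidates around a high-dimensional stable system, this gives the sample complexity with its sharp constant, together with a strong converse. One convex program that uses only the center and the size of the class attains it. Finally, we determine the gain over isotropic Gaussian excitation. It obeys a dimension-free bound, but it can be arbitrarily large although the class has no structure.

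## 1 Introduction

When an unknown linear system belongs to a known finite class, the learner can choose its inputs to separate the candidates. Chatzikiriakos, Jamieson and Iannelli (2025) developed a finite-sample theory of this problem. Their design criterion is a non-convex max–min problem with one term per candidate. If $\Delta$ is its value per time step, their lower and upper bounds on the sample complexity have the form $\log(1/\delta)/\Delta$ and $\log(N/\delta)/\Delta$. Appendix A reviews further related work.

Their experimental evidence that design can bring little comes from a class of Gaussian perturbations of one system. There the gain over isotropic excitation was small, which they attribute to the absence of structure in the class. To our knowledge, such classes have not been analyzed. The difficulty is that the learner sees the class before it experiments, so an adaptive policy might exploit accidental features of the draw. We ask:

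- **Q1)** How much can an experiment gain by being tailored to a randomly drawn class?
- **Q2)** What is the sample complexity of such a class, and which input attains it?
- **Q3)** Does absence of structure imply a low gain over isotropic excitation?

Our contributions are as follows.

1. We bound the benefit of tailoring, uniformly over all adaptive policies and horizons (Theorem 3.1). The bound is non-asymptotic. It needs no stability, no input constraint and no assumption on the distribution of the candidates.
2. We evaluate the max–min criterion of a Gaussian class up to a relative error that does not depend on the system (Theorem 3.4).
3. For closely spaced candidates in high dimension, we prove that the probability of identification jumps from zero to one at an explicit time (Theorem 4.1). This determines the dependence on $N$, which the known bounds leave open. Neither of them has the right order for all $N$.
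4. We express the gain in system-theoretic terms (Proposition 5.1). Absence of structure removes the gain that grows with the number of inputs, but not the gain due to resonance.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm and $\preceq$ is the semidefinite order. For a transfer matrix, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. The state and input blocks of a matrix $Z$ are $Z_{xx},Z_{ux},Z_{uu}$.

## 2 Preliminaries

Consider the system

$$x(t+1)=\theta z(t)+w(t),\qquad \theta=[A\;\;B],\qquad z(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix},$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $d=n+m$, $x(0)=0$ and i.i.d. noise $w(t)\sim\mathcal N(0,I)$. A *policy* $\pi$ has a horizon $T$ and chooses $u(t)$ as a measurable function of $x(0),\dots,x(t)$ and an independent random seed. The data $\mathcal D$ consist of the seed and the states. Their law under $\theta$ is $\mathbb P_\theta$.

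Fix a nominal system $\theta^\circ$ and put

$$V_t=\sum_{s<t}z(s)z(s)^\top,\qquad Y=\sum_{s<T}\big(x(s+1)-\theta^\circ z(s)\big)z(s)^\top .$$

For every policy, the density of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta^\circ}$ is

$$L_\theta=\exp\Big(\operatorname{tr}\big((\theta-\theta^\circ)Y^\top\big)-\tfrac12\operatorname{tr}\big((\theta-\theta^\circ)V_T(\theta-\theta^\circ)^\top\big)\Big).\tag{1}$$

**Definition 1 (Random class).** A random class $\mathcal S=(\theta_1,\dots,\theta_N)$, $N\ge2$, consists of independent draws from a distribution $\mu$ on $\mathbb R^{n\times d}$. It is *Gaussian* if $\theta_i=\theta^\circ+\sigma G_i$, where the entries of the $G_i$ are independent standard normal variables.

We measure a policy by

$$P(\pi,\mathcal S)=\max_{\hat\jmath}\frac1N\sum_{j=1}^N\mathbb P_{\theta_j}[\hat\jmath(\mathcal D)=j]=\frac1N\,\mathbb E_{\theta^\circ}\Big[\max_jL_{\theta_j}\Big].\tag{2}$$

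The maximum is attained by the maximum likelihood estimate. An algorithm that identifies every member with probability $1-\delta$ has $P\ge1-\delta$, so our converses apply to it. In the other direction, $P\ge1-\delta^2$ implies that all but a fraction $\delta$ of the members are identified with probability at least $1-\delta$.

We compare this problem with one that involves no class. Let $\mathbb Q^\pi$ be the joint law of $(\theta,\mathcal D)$ when $\pi$ is run on a fresh draw $\theta\sim\mu$. The density of the posterior with respect to the prior is

$$r=r_{\mathcal D}(\theta)=\frac{L_\theta}{\int L_{\theta'}\,d\mu(\theta')}.$$

Finally, for $Z\succeq0$ and $\eta\in(0,1)$, define

$$J(Z)=\frac n2\log\det(I+Z),\qquad H=8d^2\log(2N+1)+4\log(4/\eta).$$

## 3 Can an experiment be tailored to a random class?

We first consider the probability of identification. We then turn to the max–min criterion that governs the known bounds as $\delta\to0$.

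### 3.1 Probability of identification

**Theorem 3.1.** *Let $\mu$ be arbitrary.*

*(i) For every policy $\pi$ chosen independently of $\mathcal S$ and every $M>0$,*
$$\mathbb E\,P(\pi,\mathcal S)\ge\mathbb Q^\pi[r>M]-N/M .$$

*(ii) With probability at least $1-\eta$ over $\mathcal S$, for all policies $\pi$ of all horizons and all $M>0$,*
$$P(\pi,\mathcal S)\le\mathbb Q^\pi[r>M]+2\sqrt{HM/N}.$$

*(iii) On the event in (ii), if $\mathcal S'$ is an independent random class of size $N'$, then every policy satisfies*
$$\mathbb E_{\mathcal S'}P(\pi,\mathcal S')\ge P(\pi,\mathcal S)-3\,(HN'/N)^{1/3}.$$

The proofs for this subsection are in Appendix B. In (ii) and (iii) the policy may depend on $\mathcal S$ in any way. Part (iii) therefore says that an algorithm may plan with an entirely wrong list of candidates, provided the right list is used for the final estimate. The price is a reduction of $\log N$ by about $\log H$, however long the experiment is.

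For Gaussian classes, $r$ is controlled by the Gram matrix alone, even under feedback.

**Lemma 3.2.** *For a Gaussian class, any policy, $\varepsilon\in(0,1)$ and $g>0$, each of the events*
$$\log r\le J\big((1-\varepsilon)\sigma^2V_T\big)-g,\qquad \log r\ge J\big(\sigma^2V_T/(1-\varepsilon)\big)+g$$
*has $\mathbb Q^\pi$-probability at most $e^{-\varepsilon g}$.*

**Corollary 3.3.** *For a Gaussian class, in the situations of Theorem 3.1(i) and (ii) respectively,*

$$\mathbb E\,P(\pi,\mathcal S)\ge\mathbb Q^\pi\Big[J\big((1-\varepsilon)\sigma^2V_T\big)\ge\log N+2g\Big]-2e^{-\varepsilon g},\tag{3}$$

$$P(\pi,\mathcal S)\le\mathbb Q^\pi\Big[J\big(\sigma^2V_T/(1-\varepsilon)\big)>\log(N/H)-3g\Big]+3e^{-\varepsilon g}.\tag{4}$$

Thus, for every $\sigma$ and every $\theta^\circ$, stable or not, the task of the experiment is to raise the Bayesian D-optimality criterion $J(\sigma^2V_T)$ to the level $\log N$.

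### 3.2 The oracle criterion

Let the true system be $\theta_*=\theta^\circ+\sigma G_0$ with $G_0$ fixed, and let a Gaussian class supply its $N$ alternatives. The choice $G_0=0$ is the experiment of Chatzikiriakos et al. (2025). Conditioning on an independent Gaussian $G_0$ gives a typical member of a class of size $N+1$. Put

$$q_i(Z)=\operatorname{tr}\big((G_i-G_0)Z(G_i-G_0)^\top\big).$$

The oracle criterion of that work has the form $\sigma^2\max_{Z\in\mathcal K}\min_iq_i(Z)$. Here $\mathcal K$ is the set of matrices $\mathbb E_{\theta_*}V_T$ that the allowed inputs can produce, which does not depend on the alternatives. Their excitation coefficients have the same form, since $c_u^{\rm opt}=\max_{\Omega\succeq0,\operatorname{tr}\Omega=1}\min_i\operatorname{tr}(\Omega W_i)$ and $c_u^{\rm rand}$ corresponds to $\Omega\propto I$.

Define

$$\Lambda_Z(s)=J(sZ)+\tfrac12\operatorname{tr}\big(G_0\,sZ(I+sZ)^{-1}G_0^\top\big),\qquad \varphi_a(Z)=\sup_{s>0}\frac{2(\Lambda_Z(s)-a)}{s}.$$

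**Theorem 3.4.** *There is a universal constant $C_0$ such that the following holds whenever*
$$\varepsilon:=C_0\Big(\sqrt{\log(H/\eta)/n}+\sqrt{d/(nN)}\Big)\le1 .$$

*(i) For each fixed $Z\succeq0$, with probability at least $1-\eta$, $\ \min_iq_i(Z)\ge(1-\varepsilon)\varphi_{\log N}(Z)$.*

*(ii) With probability at least $1-\eta$, for all $Z\succeq0$ simultaneously, $\ \min_iq_i(Z)\le(1+\varepsilon)\varphi_{\log N}(Z)$.*

*Hence, for any fixed compact $\mathcal K$, with probability at least $1-2\eta$ the value $\max_{\mathcal K}\min_iq_i$ is within a factor $1\pm\varepsilon$ of $\max_{\mathcal K}\varphi_{\log N}$. On the same event, a fixed maximizer of $\varphi_{\log N}$ attains at least the fraction $(1-\varepsilon)/(1+\varepsilon)$ of this value.*

The proof is in Appendix C. The set $\mathcal K$ need not be convex, and no condition number enters the error. For $G_0=0$, a maximizer of $\varphi_{\log N}$ maximizes $\log\det(I+sZ)$ for some $s$. Both subsections thus lead to the same family of designs.

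**Remark 3.1.** A condition on $d/(nN)$ is necessary. Take $G_0=0$ and $\mathcal K=\{Z\succeq0:\operatorname{tr}Z=1\}$, so that $\varphi_{\log N}\le n$ on $\mathcal K$. Let $v_i$ be the normalized first row of $G_i$ and $Z=\frac1N\sum_iv_iv_i^\top$. If $d/(nN)\to\infty$, then $\min_iq_i(Z)\ge(1-o(1))\,d/N\gg n$ with high probability.

## 4 Input design without the class

We now solve the design problem for closely spaced candidates. From here on $\theta^\circ=[A\;\;B]$, where $A$ has spectral radius below one, and $\gamma>0$ is the input power level.

**Assumption 1 (Energy budget).** Policies satisfy $\sum_{t<T}\|u(t)\|^2\le\gamma^2T$ on every trajectory.

This is the constraint in the design problems of Chatzikiriakos et al. (2025). Consider the set of stationary covariances

$$\mathcal Z=\big\{Z\succeq0:\ Z_{xx}=\theta^\circ Z\theta^{\circ\top}+I,\ \operatorname{tr}Z_{uu}\le\gamma^2\big\}.$$

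It is convex and compact (Lemma D.2). It contains the block-diagonal covariance $Z_{\rm iso}\succ0$ produced by i.i.d. inputs $u(t)\sim\mathcal N(0,\frac{\gamma^2}{m}I)$. The functions

$$C_{\rm opt}(s)=\max_{Z\in\mathcal Z}J(sZ),\qquad C_{\rm iso}(s)=J(sZ_{\rm iso})$$

increase continuously and strictly from $0$ to $\infty$. Denote their inverses by $s_{\rm opt}$ and $s_{\rm iso}$, and put

$$T_{\rm opt}=\frac{s_{\rm opt}(\log N)}{\sigma^2},\qquad T_{\rm iso}=\frac{s_{\rm iso}(\log N)}{\sigma^2}.$$

**Algorithm 1 (Log-determinant design).**

1. Find $s=s_{\rm opt}(\log N)$ by bisection, and a maximizer $Z\in\mathcal Z$ of the concave function $J(sZ)$.
2. Set $K=Z_{ux}Z_{xx}^{-1}$ and $\Sigma_v=Z_{uu}-KZ_{xx}K^\top$.
3. Apply $u(t)=Kx(t)+v(t)$ with i.i.d. $v(t)\sim\mathcal N(0,\Sigma_v)$. From the first time this would exceed the budget, apply $u(t)=0$.
4. At time $T$, return the most likely member of $\mathcal S$.

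The candidates are used only in the last step.

**Theorem 4.1.** *Consider a sequence of Gaussian classes with $n\to\infty$ and $N\to\infty$, where $m,\gamma,\theta^\circ$ may depend on $n$. Suppose that*
$$\log(d/n)=o(\log N),\qquad \log d+\log\log N=o(n).\tag{5}$$
*For every $c>1$ there are $\bar\sigma_n>0$ such that the following holds whenever $0<\sigma\le\bar\sigma_n$.*

*(i) At $T=\lceil cT_{\rm opt}\rceil$, Algorithm 1 achieves $P(\pi,\mathcal S)\to1$ in probability.*

*(ii) At $T=\lfloor T_{\rm opt}/c\rfloor$, we have $\sup_\pi P(\pi,\mathcal S)\to0$ in probability. The supremum is over all policies satisfying Assumption 1, including those that depend on $\mathcal S$.*

*(iii) Under isotropic Gaussian excitation, $P(\pi,\mathcal S)$ tends in probability to $1$ at $T=\lceil cT_{\rm iso}\rceil$ and to $0$ at $T=\lfloor T_{\rm iso}/c\rfloor$.*

The proof is in Appendix D. If $m=O(n)$, condition (5) allows $N$ to grow arbitrarily slowly, or as fast as $\exp(e^{o(n)})$. We do not quantify $\bar\sigma_n$. For larger $\sigma$, Corollary 3.3 still applies.

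**Remark 4.1 (Dependence on $N$).** Let $\Delta=\sigma^2\max_{\mathcal Z}\varphi_{\log N}$ be the oracle value per step given by Theorem 3.4. For $G_0=0$, Appendix E shows that

$$T_{\rm opt}\Delta=(2+o(1))\log N\ \text{ if }\log N=o(n),\qquad T_{\rm opt}\Delta\le nd/e\ \text{ always}.\tag{6}$$

A nonzero $G_0$ multiplies $\Delta$ by a factor between $1$ and $e^{\|G_0\|^2/n}$, which is bounded for a typical member when $m=O(n)$. So the factor $\log N$, absent from the known lower bound, is necessary for moderate classes. For $\log N\gg nd$ it overestimates the sample complexity.

## 5 Size of the gain

By Theorem 4.1, the gain of optimal active learning over isotropic excitation is $\Gamma(\log N)$, where

$$\Gamma(a)=s_{\rm iso}(a)/s_{\rm opt}(a)\ge1 .$$

Let $\Phi_w(\zeta)=(\zeta I-A)^{-1}$ and $\Phi_u=\Phi_wB$. Put

$$\Gamma_{\rm tr}=\frac{\max_{\mathcal Z}\operatorname{tr}Z}{\operatorname{tr}Z_{\rm iso}},\qquad \Gamma_{\rm res}=\frac{\gamma^2(1+\|\Phi_u\|_\infty^2)+\|\Phi_w\|_2^2}{\gamma^2(1+\|\Phi_u\|_2^2/m)+\|\Phi_w\|_2^2}.$$

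**Proposition 5.1.**

*(i) $|\log(\Gamma(a)/\Gamma_{\rm tr})|\le2a/n$ and $\Gamma_{\rm res}\le\Gamma_{\rm tr}\le2\Gamma_{\rm res}$.*

*(ii) For a fixed system, $\Gamma(a)\to(\max_{\mathcal Z}\det Z/\det Z_{\rm iso})^{1/d}$ as $a\to\infty$.*

*(iii) If $\gamma^2=m$, then $\Gamma(a)\le1+\|\Phi_u\|_\infty^2+\|\Phi_w\|_\infty^2$ for all $a$.*

*(iv) If $\Gamma(a)=1$ for some $a>0$, then the ranges of $A$ and $B$ intersect only in $0$.*

The proofs for this section are in Appendix E. Part (iii) is the sense in which random classes have low gain: at unit power per input, the dimensions do not enter. For structured classes, in contrast, $c_u^{\rm opt}/c_u^{\rm rand}$ can equal $m$ (Chatzikiriakos et al., 2025, Example 3.1). Part (i) shows what remains. As long as $\log N=o(n)$, the gain compares the peak of the frequency response with its average.

*The gain can be high for every class size.* Let $A=\rho I$ with $0<\rho<1$, $B=I$ and $\gamma^2=n$. Then

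$$\Gamma(a)\ge\sqrt{\frac{2-\rho^2}{2-2\rho^2}}\quad\text{for all }a>0,\tag{7}$$

which is unbounded as $\rho\to1$. The answer to Q3 is therefore negative.

*The size of the class can remove the gain.* Let $A=\operatorname{diag}(\rho,0,\dots,0)$ with $0<\rho<1$ fixed, $B=I$ and $\gamma^2=n$. As $n\to\infty$,

$$\liminf\Gamma(\log N)\ge\frac{2+(1-\rho)^{-2}}3\ \text{ if }\frac{\log N}{n}\to0,\qquad \Gamma(\log N)\to1\ \text{ if }\frac{\log N}n\to\infty.\tag{8}$$

For $\rho=0.9$ the gain falls from at least $34$ to $1$. The reason is that one strongly excited direction contributes to $J$ only $n/2$ times the logarithm of its energy. A much larger value of $\log N$ forces the design to excite many directions.

The random experiment of Chatzikiriakos et al. (2025) has one pole at $0.9$, $n=3$ and $20$ alternatives, so $\log N\approx n$. It is too small for our asymptotics to apply, but it lies at the scale of this transition.

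Part (iii), (7) and (8) also hold for the gain in the oracle criterion, $\max_{\mathcal Z}\varphi_a/\varphi_a(Z_{\rm iso})$ with $G_0=0$.

## 6 Conclusion

For a random hypothesis class, tailoring the input to the individual candidates brings almost nothing, while designing it for the dynamics can bring an arbitrarily large gain. For closely spaced Gaussian classes in high dimension, one log-determinant program attains the optimal sample complexity with its sharp constant. Two problems remain open: an explicit threshold for widely spaced candidates, whose dynamics must be learned during the experiment, and the threshold for the worst member of the class.

## References

- Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* 47.
- Arias-Castro, E., Candès, E. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59.
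- Arimoto, S. (1973). On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory* 19.
- Atkinson, A. and Fedorov, V. (1975). Optimal design: experiments for discriminating between several models. *Biometrika* 62.
- Chaloner, K. and Verdinelli, I. (1995). Bayesian experimental design: a review. *Statist. Sci.* 10.
- Chatzikiriakos, N. and Iannelli, A. (2024). Sample complexity bounds for linear system identification from a finite set. *IEEE Control Syst. Lett.* 8.
- Chatzikiriakos, N. and Iannelli, A. (2026). Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387.
- Chatzikiriakos, N., Jamieson, K. and Iannelli, A. (2025). High effort, low gain: fundamental limits of active learning for linear dynamical systems. arXiv:2509.11907; AISTATS 2026.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
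- Cohen, A., Hassidim, A., Koren, T., Lazic, N., Mansour, Y. and Talwar, K. (2018). Online linear quadratic control. *ICML*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Dembo, A. and Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory* 48.
- Dette, H., Melas, V. and Guchenko, R. (2015). Bayesian T-optimal discriminating designs. *Ann. Statist.* 43.
- Dudley, R. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.
- Foster, A., Ivanova, D., Malik, I. and Rainforth, T. (2021). Deep adaptive design: amortizing sequential Bayesian experimental design. arXiv:2103.02438.
- Gallager, R. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory* 11.
- Ito, K. and Proutiere, A. (2026). Optimal centered active excitation in linear system identification. arXiv:2604.05518.
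- Muehlebach, M., He, Z. and Jordan, M. (2025). The sample complexity of online reinforcement learning: a multi-model perspective. arXiv:2501.15910.
- Naghshvar, M. and Javidi, T. (2013). Active sequential hypothesis testing. *Ann. Statist.* 41.
- Shannon, C. (1957). Certain results in coding theory for noisy channels. *Inf. Control* 1.
- Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inf. Theory* 40.
- Wagenmaker, A. and Jamieson, K. (2020). Active learning for identification of linear dynamical systems. *COLT*.
- Willems, F., Kalker, T., Goseling, J. and Linnartz, J.-P. (2003). On the capacity of a biometrical identification system. *ISIT*.

## A Related works

**Finite hypothesis classes.** Chatzikiriakos and Iannelli (2024) and Muehlebach et al. (2025) treat Gaussian excitation. The closest work is Chatzikiriakos et al. (2025), from which we take the problem, the oracle criterion and the Gaussian class. Their bounds hold for every class, whereas ours concern random ones. In a misspecified extension, Chatzikiriakos and Iannelli (2026) note that their lower bound lacks a dependence on the size of the class, and they suspect that one is necessary. Theorem 4.1 determines it for well-specified Gaussian classes.

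**Experiment design.** Max–min discrimination goes back to Chernoff (1959) and Atkinson and Fedorov (1975). Dette et al. (2015) compute such designs for many competing models. The log-determinant is the classical Bayesian D-criterion (Chaloner and Verdinelli, 1995). For unrestricted linear systems, Wagenmaker and Jamieson (2020) and Ito and Proutiere (2026) maximize a smallest eigenvalue instead. The description of linear policies by $\mathcal Z$ is standard (see, e.g., Cohen et al., 2018).

Naghshvar and Javidi (2013) bound the rate of information acquisition for a growing number of hypotheses, and Arias-Castro et al. (2013) limit the benefit of adaptivity in sparse recovery. Foster et al. (2021) estimate information gain from random lists of parameters, which in their setting the policy does not see.

**Information theory.** For a fixed observation channel, identification within a random list is governed by mutual information (Willems et al., 2003). Theorem 3.1(i) is the threshold decoding bound of Shannon (1957). Part (ii) has the form of the converse of Verdú and Han (1994). What is new is that it holds with the prior $\mu$ for all experiments at once, including those chosen after seeing the list.

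Lemma 3.2 evaluates the integrals of Gallager (1965) and Arimoto (1973) under feedback. For a fixed $Z$, the formula for $\varphi_a$ is of the type known for the nearest word in a random codebook (Dembo and Kontoyiannis, 2002). Theorem 3.4 adds uniformity in $Z$ and a relative error that is free of its spectrum.

## B Proofs for the probability of identification

Let $\mu_N$ be the empirical distribution of $\mathcal S$. Let $\mathcal E$ be the family of sets
$$\{\theta:\operatorname{tr}(\theta V\theta^\top)+\operatorname{tr}(\theta F^\top)+f<0\},$$
with $V$ symmetric, $F\in\mathbb R^{n\times d}$ and $f\in\mathbb R$.

**Lemma B.1.** *With probability at least $1-\eta$, every $E\in\mathcal E$ satisfies $\mu_N(E)\ge\mu(E)-\sqrt{\mu(E)H/N}$.*

*Proof.* The negativity sets of a $v$-dimensional vector space of functions have VC dimension at most $v$ (Dudley, 1978). Here $v=d(d+1)/2+nd+1\le2d^2$. The relative deviation inequality of Vapnik and Chervonenkis (Anthony and Shawe-Taylor, 1993), combined with Sauer's lemma, states that
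$$\mathbb P\big[\exists E:\ \mu(E)-\mu_N(E)>t\sqrt{\mu(E)}\big]\le4(2N+1)^ve^{-Nt^2/4}.$$
Take $t^2=H/N$. ∎

### B.1 Proof of Theorem 3.1

(i) Let the estimate be any index $j$ with $r_{\mathcal D}(\theta_j)>M$, if there is one. The true member and the data have joint law $\mathbb Q^\pi$. Each other member is independent of the data. Since $\int r_{\mathcal D}\,d\mu=1$, it passes the threshold with probability at most $1/M$. A union bound gives the claim.

(ii) Fix $\mathcal S$ in the event of Lemma B.1, which does not involve the policy. By (1), the set $\{r_{\mathcal D}>t\}$ belongs to $\mathcal E$ for every data set and every $t>0$. Integrate the lemma over $t\in(0,M)$. The Cauchy–Schwarz inequality and $\int_0^\infty\mu(r_{\mathcal D}>t)\,dt=1$ give

$$\int\min(r_{\mathcal D},M)\,d\mu_N\ge\int\min(r_{\mathcal D},M)\,d\mu-\sqrt{HM/N}.\tag{9}$$

Write $r_j=r_{\mathcal D}(\theta_j)$. By (2), $P(\pi,\mathcal S)=\frac1N\mathbb E_{\mathbb Q^\pi}\max_jr_j$. Moreover $\mathbb E_{\mathbb Q^\pi}r_j=\mathbb E_{\theta^\circ}L_{\theta_j}=1$, and
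$$\max_jr_j\le M+\sum_j\big(r_j-\min(r_j,M)\big).$$
Together with (9), this yields

$$P(\pi,\mathcal S)\le\frac MN+\sqrt{\frac{HM}N}+\mathbb E_{\mathbb Q^\pi}\Big[1-\int\min(r_{\mathcal D},M)\,d\mu\Big].$$

The bracket equals $\int(r_{\mathcal D}-M)_+\,d\mu$, which is at most $\mathbb Q^\pi[r>M\mid\mathcal D]$. If $M\le N$, then $M/N\le\sqrt{HM/N}$. If $M>N$, the claim is trivial.

(iii) Apply (ii) to $\mathcal S$ and (i) to $\mathcal S'$, both with $M=N'(HN'/N)^{-1/3}$. ∎

### B.2 Proofs of Lemma 3.2 and Corollary 3.3

For $c>0$ put $J_c=J(c\sigma^2V_T)$ and $X_c=\frac12\sigma^2\operatorname{tr}\big(Y(I+c\sigma^2V_T)^{-1}Y^\top\big)$. Let $\bar L_c$ be the average of $L_\theta$ under the Gaussian prior with variance $c\sigma^2$. Gaussian integration of (1) gives

$$\bar L_c=e^{-J_c+cX_c},\qquad\int L_\theta^c\,d\mu=e^{-J_c+c^2X_c}.$$

Hence $\int r_{\mathcal D}^c\,d\mu=e^{(c-1)J_c}R_c^c$, where $R_c=\bar L_c/\bar L_1$ satisfies $\mathbb E_{\mathbb Q^\pi}R_c=\mathbb E_{\theta^\circ}\bar L_c=1$.

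Let $E_c=\{(c-1)(\log r-J_c)\ge|c-1|g\}$. Markov's inequality under the posterior $r_{\mathcal D}\,d\mu$ gives

$$\mathbb Q^\pi[E_c\mid\mathcal D]\le e^{-|c-1|g}R_c^c .$$

For $c=1-\varepsilon$, take expectations and use Jensen's inequality. For $c=1/(1-\varepsilon)$, a probability is at most its own $1/c$-th power. So $\mathbb Q^\pi[E_c\mid\mathcal D]\le e^{-\varepsilon g}R_c$, and we take expectations again. This proves the lemma.

The corollary follows from the lemma and Theorem 3.1, with $M=Ne^g$ for (3) and $M=Ne^{-2g}/H$ for (4). ∎

## C Proof of Theorem 3.4

We use that a $p\times q$ standard Gaussian matrix $G$ satisfies (Davidson and Szarek, 2001)

$$\mathbb P\big[\|G\|>\sqrt p+\sqrt q+t\big]\le e^{-t^2/2}.\tag{10}$$

The case $Z=0$ is trivial. Let $Z\ne0$ have eigenvalues $\lambda_k$ and orthonormal eigenvectors $v_k$. Write $q=q_1(Z)$, $\Lambda=\Lambda_Z$, $y_k=s\lambda_k/(1+s\lambda_k)$, $\bar y=\max_ky_k$ and $\omega_k=\|G_0v_k\|^2$. Gaussian integration gives $\mathbb Ee^{-sq/2}=e^{-\Lambda(s)}$. Differentiation gives

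$$\begin{aligned}
\nu(s)&:=s\Lambda'(s)=\tfrac12\sum_k\big[ny_k+\omega_ky_k(1-y_k)\big],\\
\alpha(s)&:=\Lambda(s)-\nu(s)=\tfrac12\sum_k\big[n(-\log(1-y_k)-y_k)+\omega_ky_k^2\big],\\
-s^2\Lambda''(s)&=\sum_k\big[\tfrac n2y_k^2+\omega_ky_k^2(1-y_k)\big]\le2\bar y\nu\le4\nu^2/n .
\end{aligned}\tag{11}$$

The last step uses $\bar y\le2\nu/n$. The function $\alpha$ increases strictly from $0$ to $\infty$. For $a=\alpha(s)$, the supremum defining $\varphi_a$ is attained at $s$. Therefore $\varphi_a=2\Lambda'(s)$ and $\frac{d}{da}\log\varphi_a=-1/\nu(s)$. Also $\varphi_0=2\Lambda'(0)=\mathbb Eq$.

**Dependence on $a$.** If $\bar y\ge\frac12$, then $\nu\ge n/4$. Otherwise $-\log(1-y_k)-y_k\le y_k^2$ for all $k$, so $\alpha\le2\bar y\nu\le4\nu^2/n$. In both cases $1/\nu\le4/n+2/\sqrt{n\alpha}$. Integrating, we obtain

$$\varphi_{a+b}\le\varphi_a\le e^{8\sqrt{b/n}}\,\varphi_{a+b}\qquad(a\ge0,\ 0\le b\le n).\tag{12}$$

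**Proof of (i).** For $a=\alpha(s)$, Markov's inequality gives $\mathbb P[q\le\varphi_a]\le e^{s\varphi_a/2-\Lambda(s)}=e^{-a}$. Take $a=\log(N/\eta)$, use a union bound, and apply (12) with $b=\log(1/\eta)$.

**A reverse tail bound.** Put $\zeta=4/\sqrt n$, which is below $\frac12$ if $C_0$ is large. Under the tilted law $e^{\Lambda(s)-sq/2}\,d\mathbb P$, the variable $q$ has mean $2\Lambda'(s)$. By (11), its variance is $-4\Lambda''(s)\le16\Lambda'(s)^2/n$. Chebyshev's inequality shows that $|q-2\Lambda'(s)|<2\zeta\Lambda'(s)$ has tilted probability at least $\frac34$. Undoing the tilt,

$$\mathbb P\big[q<2(1+\zeta)\Lambda'(s)\big]\ge\tfrac34e^{-\alpha(s)-\zeta\nu(s)}.$$

Given $a>0$, choose $s$ with $\alpha(s)+\zeta\nu(s)=a$, which is possible by continuity. Then $\varphi_a\ge2(\Lambda(s)-a)/s=2(1-\zeta)\Lambda'(s)$. Thus

$$\mathbb P\Big[q<\frac{1+\zeta}{1-\zeta}\,\varphi_a\Big]\ge\tfrac34e^{-a}.\tag{13}$$

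**Proof of (ii) for $N>2H$.** Take $a=\log(N/(2H))$. For every $Z\neq0$, the event in (13) describes a set in $\mathcal E$ of measure greater than $H/N$. On the event of Lemma B.1, every such set contains a member of $\mathcal S$. Hence $\min_iq_i(Z)\le\frac{1+\zeta}{1-\zeta}\varphi_a(Z)$ for all $Z$. Conclude by (12) with $b=\log(2H)$.

**Proof of (ii) for $N\le2H$.** Put $\beta=(\sqrt d+\sqrt{2\log(2/\eta)})/\sqrt{nN}$. Apply (10) to the $nN\times d$ matrix that stacks the $G_i$, and to $\sqrt N\bar G$, where $\bar G=\frac1N\sum_iG_i$. With probability at least $1-\eta$,

$$\frac1N\sum_iG_i^\top G_i\preceq n(1+\beta)^2I,\qquad\|\bar G\|\le2\beta\sqrt n .$$

The second bound gives $2|\langle\bar Gv,G_0v\rangle|\le2\beta(n\|v\|^2+\|G_0v\|^2)$ for all $v$. Therefore

$$\frac1N\sum_i(G_i-G_0)^\top(G_i-G_0)\preceq\big((1+\beta)^2+2\beta\big)\big(nI+G_0^\top G_0\big).$$

Taking the trace against $Z$ gives $\min_iq_i(Z)\le((1+\beta)^2+2\beta)\,\varphi_0(Z)$. Conclude by (12) with $a=0$ and $b=\log N\le\log(2H)$.

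The last statement of the theorem follows from (ii), together with (i) applied at a maximizer of $\varphi_{\log N}$. ∎

## D Proofs for the sharp threshold

### D.1 Proof of Theorem 4.1

The proof uses Lemmas D.1–D.4 below. Put
$$a=\log N,\quad \ell=\min(n,a),\quad s=s_{\rm opt}(a),\quad \kappa=\min(c^{1/4},2),\quad \varepsilon=1-1/\kappa,\quad \eta=1/n.$$
Then $\ell\to\infty$, and $h:=\log H=o(n)$ by (5).

For fixed $n$, we have $T\to\infty$ as $\sigma\to0$, so Lemma D.3 applies. We choose $\bar\sigma_n$ so that each event taken from that lemma fails with probability at most $1/n$ for all $\sigma\le\bar\sigma_n$.

**Achievability.** Let $Z$ be the matrix in Algorithm 1. As $\sigma\to0$ we have $\sigma^2T\to cs\ge\kappa^4s$. By Lemma D.3(b) and $V_T\succeq V_{\lfloor T/\kappa\rfloor}$, with $\mathbb Q^\pi$-probability at least $1-1/n$,

$$J(\sigma^2V_T/\kappa)\ge J(\kappa sZ)\ge a+\tfrac14\ell\log\kappa .$$

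The second inequality is Lemma D.1. Now (3) with $g=\frac18\ell\log\kappa$ gives $\mathbb EP(\pi,\mathcal S)\to1$.

For the converse we split the sequence into two subsequences.

**Converse for $a\ge\sqrt{hn}$.** Here $h=o(\ell)$. Let $a'=C_{\rm opt}(s/\kappa)$. Lemma D.1 gives $a\ge a'+\frac14\min(n,a')\log\kappa$. Whether or not $a'\ge a/2$, it follows that $a'\le a-\frac18\ell\log\kappa$.

By Lemma D.3(a), for every policy satisfying Assumption 1, with $\mathbb Q^\pi$-probability at least $1-1/n$,

$$J(\kappa\sigma^2V_T)\le C_{\rm opt}(\kappa^2s/c)\le a-\tfrac18\ell\log\kappa .$$

Take $g=\frac1{48}\ell\log\kappa$. For large $n$ the right side is at most $a-h-3g$. So (4) gives $\sup_\pi P(\pi,\mathcal S)\le1/n+3e^{-\varepsilon g}$ with probability at least $1-1/n$.

**Converse for $a<\sqrt{hn}$.** Here $a=o(n)$. Every $Z\in\mathcal Z$ satisfies $\frac n2\log(1+s\operatorname{tr}Z)\le J(sZ)\le a$. Hence $ns\operatorname{tr}Z\le2\kappa a$ for large $n$.

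Apply Lemma D.4 with $k=\lceil ad/n\rceil$. By (5), $\log k=o(a)$, and the constant $\beta$ of the lemma tends to $1$. On the event of the lemma, $\|G_j\|^2\le kn\beta$ for all $j$. So Lemma D.3(a) holds uniformly over the members and the policies. It gives

$$\mathbb P_{\theta_j}\big[\sigma^2n\operatorname{tr}V_T>2a/\kappa^2\big]\le1/n .$$

With $b=a/\kappa^2$, $\lambda=\kappa-1$ and $g=\sqrt a$, Lemma D.4 yields

$$\sup_\pi P(\pi,\mathcal S)\le\frac1n+e^{-a(1-1/\kappa-o(1))}+e^{-(\kappa-1)\sqrt a}\to0 .$$

**Isotropic excitation.** Corollary 3.3 and Lemma D.4 hold for all policies. By Lemma D.3(c), the three arguments above apply with $\mathcal Z$ replaced by $\{Z_{\rm iso}\}$. ∎

### D.2 Intermediate results

**Lemma D.1.** *Let $Z\succeq0$ have eigenvalues $\lambda_k$, put $y_k=\lambda_k/(1+\lambda_k)$, and let $c\ge1$. Then*
$$\frac{nd}2\log c\ \ge\ J(cZ)-J(Z)\ \ge\ \frac n2\sum_ky_k\log c\ \ge\ \frac14\min(n,J(Z))\log c .$$

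*Proof.* The function $t\mapsto\log(1+e^t\lambda_k)$ is convex. Its slope is at most $1$ and equals $y_k$ at $t=0$. This gives the first two inequalities. If some $y_k\ge\frac12$, then $\frac n2\sum_ky_k\ge n/4$. Otherwise $-\log(1-y_k)\le2y_k$ for all $k$, so $\frac n2\sum_ky_k\ge J(Z)/2$. ∎

**Lemma D.2.** *Let $Z\in\mathcal Z$, and define $K,\Sigma_v$ as in Algorithm 1. Then $A+BK$ is stable, and $Z$ is the stationary covariance of $z$ under $\theta^\circ$ and $u=Kx+v$. Moreover,*
$$\operatorname{tr}Z_{xx}\le\big(\gamma\|\Phi_u\|_\infty+\|\Phi_w\|_2\big)^2.\tag{14}$$

*Proof.* We have $Z_{xx}\succeq I$, and $\Sigma_v\succeq0$ as a Schur complement. The constraint in $\mathcal Z$ reads
$$Z_{xx}=(A+BK)Z_{xx}(A+BK)^\top+B\Sigma_vB^\top+I.\tag{15}$$
This Lyapunov equation gives the first two claims. In stationarity $x=\Phi_uu+\Phi_ww$, so (14) is the triangle inequality in $L^2$. ∎

**Lemma D.3.** *Fix $\theta^\circ$, $\gamma$ and $\kappa>1$, and let $T\to\infty$ and $\theta\to\theta^\circ$. Under $\mathbb P_\theta$:*

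*(a) Uniformly over policies satisfying Assumption 1, with probability tending to one, $V_T/T\preceq\kappa Z$ for some $Z\in\mathcal Z$.*

*(b) Under Algorithm 1, $V_{\lfloor T/\kappa\rfloor}/T\to Z/\kappa$ in probability.*

*(c) Under isotropic excitation, $V_T/T\to Z_{\rm iso}$ in probability.*

*For $\theta=\theta^\circ+\sigma G$ with $\sigma\to0$, these statements hold uniformly over bounded sets of $G$, and also under $\mathbb Q^\pi$.*

*Proof.* (a) Take any sequence of systems, horizons and policies. Systems near $\theta^\circ$ have uniformly bounded $\ell^2$ gain, so $\mathbb E\operatorname{tr}V_T=O(T)$ and $V_T/T$ is tight. Put $\Xi=\sum_{t<T}z(t)w(t)^\top$. Summing $x(t+1)x(t+1)^\top$ gives

$$(V_T)_{xx}+x(T)x(T)^\top=\theta V_T\theta^\top+\theta\Xi+\Xi^\top\theta^\top+\sum_{t<T}w(t)w(t)^\top.\tag{16}$$

Here $\mathbb E\|\Xi\|_F^2=n\,\mathbb E\operatorname{tr}V_T=O(T)$. So every subsequential weak limit of $V_T/T$ is supported on
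$$\mathcal Z'=\{Z'\succeq0:\ Z'_{xx}\preceq\theta^\circ Z'\theta^{\circ\top}+I,\ \operatorname{tr}Z'_{uu}\le\gamma^2\}.$$
Thus the distance from $V_T/T$ to $\mathcal Z'$ tends to zero in probability.

Each $Z'\in\mathcal Z'$ is dominated by $Z''=Z'+\operatorname{diag}(X,0)\in\mathcal Z$, where $X\succeq0$ solves
$$X=AXA^\top+\theta^\circ Z'\theta^{\circ\top}+I-Z'_{xx}.$$
Since $Z_{\rm iso}\succ0$, with probability tending to one we have $V_T/T\preceq Z''+(\kappa-1)Z_{\rm iso}$ for some $Z''\in\mathcal Z$. The right side lies in $\kappa\mathcal Z$ by convexity.

(b), (c) First run $u=Kx+v$ without the budget. The closed loop is uniformly stable near $\theta^\circ$, so $\mathbb E\|x(t)\|^2$ is bounded. Hence $x(T)x(T)^\top/T\to0$, $\frac1T\sum x(t)v(t)^\top\to0$ and $\frac1T\sum v(t)v(t)^\top\to\Sigma_v$ in probability. By (16), every limit of $(V_T)_{xx}/T$ solves (15), whose solution is unique. So $V_T/T\to Z$.

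The case $K=0$, $\Sigma_v=\frac{\gamma^2}mI$ is (c). For (b), apply the limit at time $\lfloor T/\kappa\rfloor$. Since $\operatorname{tr}Z_{uu}/\kappa<\gamma^2$, the budget has not been reached by then, with probability tending to one.

The sequences were arbitrary, which gives the uniformity. Dominated convergence over $G$ gives the statements under $\mathbb Q^\pi$. ∎

**Lemma D.4.** *Consider a Gaussian class. Let $1\le k\le N$ and*
$$\beta=\Big(1+\sqrt{d/(nk)}+\sqrt{2\log(N/\eta)/n}\Big)^2 .$$
*With probability at least $1-\eta$, every set $\mathcal I$ of $k$ indices satisfies $\sum_{j\in\mathcal I}G_j^\top G_j\preceq kn\beta I$. On this event, for all policies and all $b,\lambda,g>0$,*
$$P(\pi,\mathcal S)\le\max_j\mathbb P_{\theta_j}\big[\sigma^2n\operatorname{tr}V_T>2b\big]+\frac kNe^{(1+\lambda)\beta b+g}+e^{-\lambda g}.$$

*Proof.* The first claim is (10) with $t^2=2k\log(N/\eta)$, and a union bound over at most $N^k$ sets.

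Let $\mathcal F_t$ be generated by the seed and $x(0),\dots,x(t)$. Put $Q_j(t)=\sigma^2\operatorname{tr}(G_jV_tG_j^\top)$ and

$$\tau=\max\{t\le T:\sigma^2n\operatorname{tr}V_t\le2b\},\qquad\tau_j=\max\{t\le\tau:Q_j(t)\le2\beta b\}.$$

These are stopping times, because $V_t$ is increasing and $V_{t+1}$ is $\mathcal F_t$-measurable. For any estimate $\hat\jmath$, the event
$$E_j=\{\tau_j<\tau\}\cup\{\tau_j=T,\ \hat\jmath=j\}$$
belongs to $\mathcal F_{\tau_j}$ and contains $\{\tau=T,\ \hat\jmath=j\}$.

Any $k$ of the numbers $Q_j(\tau)$ sum to at most $2k\beta b$. So fewer than $k$ indices have $\tau_j<\tau$, and at most $k$ of the events $E_j$ occur together.

Under $\mathbb P_{\theta_j}$, the log-likelihood ratio against $\theta^\circ$ at time $t$ is $\frac12Q_j(t)+\xi_j(t)$, where $\xi_j(t)=\sigma\sum_{s<t}w(s)^\top G_jz(s)$. The process $\exp(\lambda\xi_j-\frac12\lambda^2Q_j)$ is a martingale of mean one. Therefore, outside an event of probability at most $e^{-\lambda g}$, the log-likelihood ratio at $\tau_j$ is at most $(1+\lambda)\beta b+g$. A change of measure on $\mathcal F_{\tau_j}$ gives

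$$\mathbb P_{\theta_j}[E_j]\le e^{(1+\lambda)\beta b+g}\,\mathbb P_{\theta^\circ}[E_j]+e^{-\lambda g}.$$

Average over $j$ and use $\sum_j\mathbb P_{\theta^\circ}[E_j]\le k$. ∎

## E Proofs for the gain

### E.1 Proof of Proposition 5.1

(i) We have $\frac n2\log(1+s\operatorname{tr}Z)\le J(sZ)\le\frac n2s\operatorname{tr}Z$. Hence

$$s_{\rm opt}(a)\max_{\mathcal Z}\operatorname{tr}Z\quad\text{and}\quad s_{\rm iso}(a)\operatorname{tr}Z_{\rm iso}\quad\text{lie in }\big[2a/n,\ e^{2a/n}-1\big].\tag{17}$$

This gives the first claim. The denominator of $\Gamma_{\rm res}$ is $\operatorname{tr}Z_{\rm iso}$, so (14) gives $\Gamma_{\rm tr}\le2\Gamma_{\rm res}$.

For the lower bound, choose $\omega$ and a unit vector $v\in\mathbb C^m$ with $\|\Phi_u(e^{i\omega})v\|=\|\Phi_u\|_\infty$. The vector $\psi=(\Phi_u(e^{i\omega})v,\,v)$ satisfies $\theta^\circ\psi=e^{i\omega}\psi_x$. So
$$\operatorname{diag}\Big(\sum_{k\ge0}A^k(A^k)^\top,\,0\Big)+\gamma^2\operatorname{Re}(\psi\psi^*)$$
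belongs to $\mathcal Z$. Its trace is the numerator of $\Gamma_{\rm res}$.

(ii) We have $e^{2J(sZ)/n}=s^d\det(Z+I/s)$, and $\det(Z+I/s)\to\det Z$ uniformly on $\mathcal Z$ as $s\to\infty$.

(iii) Let $\bar\Gamma$ be the claimed bound. By (14), $\|\Phi_w\|_2\le\sqrt n\|\Phi_w\|_\infty$ and Cauchy–Schwarz, $\operatorname{tr}Z\le d\bar\Gamma$ on $\mathcal Z$. Since $Z_{\rm iso}\succeq I$, concavity of the logarithm gives $J(sZ)\le J(s\bar\Gamma I)\le C_{\rm iso}(\bar\Gamma s)$.

(iv) If $\Gamma(a)=1$, then $Z_{\rm iso}\succ0$ maximizes $J(sZ)$ on $\mathcal Z$ for $s=s_{\rm iso}(a)$. So there are Lagrange multipliers $X=X^\top$ and $\lambda$ with
$$(I+sZ_{\rm iso})^{-1}=\operatorname{diag}(X,\lambda I)-\theta^{\circ\top}X\theta^\circ .$$
The state block gives $X-A^\top XA\succ0$, so $X\succ0$. The off-diagonal block gives $A^\top XB=0$. A vector $y$ in both ranges therefore has $y^\top Xy=0$, so $y=0$. ∎

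### E.2 Proofs of the examples

*Proof of (7).* Let $p=1/(1-\rho^2)$. Then $Z_{\rm iso}=Z_0\otimes I$, and substitution shows that $Z_1\otimes I\in\mathcal Z$, where

$$Z_0=\begin{bmatrix}2p&0\\0&1\end{bmatrix},\qquad Z_1=\begin{bmatrix}2p^2&\rho p\\\rho p&1\end{bmatrix}.$$

Let $g$ be the right side of (7), so that $g^2=(p+1)/2\ge1$. We have $\det Z_1=p^2+p=g^2\det Z_0$ and $\operatorname{tr}Z_1\ge g^2\operatorname{tr}Z_0$. Hence $\det(I+sZ_1)\ge\det(I+gsZ_0)$, and $C_{\rm opt}(s)\ge C_{\rm iso}(gs)$ for all $s$. ∎

*Proof of (8).* Here $\|\Phi_u\|_\infty=1/(1-\rho)$ and $\|\Phi_u\|_2^2=\|\Phi_w\|_2^2=n+O(1)$. The first claim follows from Proposition 5.1(i).

For the second, let $Z\in\mathcal Z$ have input variances $p_1,\dots,p_n$, so that $\sum_kp_k\le n$. The variance of state $k\ge2$ is $p_k+1$. By (14), the variance of the first state is at most $c_\rho n$, where $c_\rho=4/(1-\rho)^2$.

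Put $y=ns/(1+s)$ and $f(s)=n\log(1+s)+n\log(1+2s)$. Hadamard's inequality and concavity give

$$\log\det(I+sZ)\le f(s)+\log\frac{1+c_\rho ns}{1+s}\le f(s)+\log(1+c_\rho y).$$

Fix $c>1$. Since $Z_{\rm iso}\succeq\operatorname{diag}(2I,I)$, Lemma D.1 gives
$$\log\det(I+csZ_{\rm iso})\ge f(cs)\ge f(s)+y\log c .$$
So $C_{\rm opt}(s)\le C_{\rm iso}(cs)$ once $y$ exceeds a constant that depends only on $c$ and $\rho$.

At $s=s_{\rm opt}(\log N)$, (17) and $\max_{\mathcal Z}\operatorname{tr}Z=O(n)$ show that $ns\to\infty$, and therefore $y\to\infty$. Thus $\Gamma(\log N)\le c$ eventually. ∎

### E.3 Comparison with the oracle criterion

Let $G_0=0$. By definition,

$$\max_{\mathcal Z}\varphi_a=\sup_{b>a}\frac{2(b-a)}{s_{\rm opt}(b)},\qquad\varphi_a(Z_{\rm iso})=\sup_{b>a}\frac{2(b-a)}{s_{\rm iso}(b)}.$$

So their ratio lies between $\inf_{b>a}\Gamma(b)$ and $\sup_{b>a}\Gamma(b)$. If $a=o(n)$, then (12) gives $\varphi_a(Z)=(1+o(1))\,n\operatorname{tr}Z$ uniformly in $Z$, and the ratio is $(1+o(1))\Gamma_{\rm tr}$. This proves the last statement of Section 5. Combined with (17), it also proves the first part of (6).

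For the second part of (6), Lemma D.1 gives $C_{\rm opt}(c\,s_{\rm opt}(a))-a\le\frac{nd}2\log c$ for $c\ge1$. Hence
$$T_{\rm opt}\Delta\le\sup_{c\ge1}\frac{nd\log c}{c}=\frac{nd}e .$$

Finally, for general $G_0$, Lemma D.1 with $c=e^{\|G_0\|^2/n}$ gives $J(sZ)\le\Lambda_Z(s)\le J(csZ)$. So $\varphi_a$ lies between its value for $G_0=0$ and $c$ times that value. ∎
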